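# The size of optimality-equivalent relaxations of 0/1 polytopes for a random objective

Claude

*Autonomous unpublished manuscript*

**Abstract** Ben Ameur and Neto characterized optimality-equivalent relaxations by a function $f$ that limits the violation of each valid inequality according to its angle with the objective. We ask how small a formulation of such a relaxation can be, for a worst-case 0/1 polytope in $\mathbb R^n$ and a uniformly random objective. For every nondecreasing $f$, we prove a lower bound for semidefinite formulations and an upper bound for linear ones. They match up to a polynomial factor and constant factors in the exponent and in $f$. If only the inequalities within angle $\theta$ of the objective are kept, the exponent is of order $n\theta^{2/3}$. If $f(\epsilon)=\lambda\epsilon$, it is of order $\min\{n,n^{3/2}/\lambda\}$. We also determine the largest exponential growth rate of the expected number of vertices that are optimal within a fixed angle $\theta<\pi/4$ of the objective.

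**Keywords** Convex relaxation · Extended formulation · Convex geometry · Sensitivity analysis

## 1 Introduction

A relaxation is worth using when it is simpler than the set it replaces. It is called optimality-equivalent if it also preserves the optimal solutions for a given unit objective $c$. Ben Ameur and Neto [4] described all compact relaxations with this property. Given a compact convex set $S$, they shift each valid inequality with unit normal $\sigma$ by $f(1-\sigma^tc)$, and call the resulting set $S_f$. A compact set $T\supseteq S$ is optimality-equivalent exactly when $T\subseteq S_f$ for some $f$ with $\liminf_{\epsilon\to0+}f(\epsilon)/\sqrt\epsilon=0$.

The function $f$ bounds the error made by $T$ when the objective is changed, so smaller functions give better relaxations. The cases $f(\epsilon)=\lambda\epsilon$ and $f(\epsilon)=\lambda\epsilon^2$ are worked out in [4]. It is also observed there that all inequalities beyond an arbitrarily small angle from $c$ may be dropped. We study how much simpler these operations can make a combinatorial problem.

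We measure simplicity by the size of an extended formulation [18]. Many explicit polytopes have no small linear or semidefinite formulation [7,11]. Counting arguments give 0/1 polytopes in $\mathbb R^n$ that need size $e^{\Omega(n)}$ [1,6,17], and explicit ones have recently been found [15]. These bounds concern formulations that serve all objectives, or a specially chosen family of them. They do not locate the difficulty near a typical objective.

In fact, a small enough neighborhood of a typical objective presents no difficulty. By the isolation lemma [14] and the winner gap estimates of smoothed analysis [3,16], the optimal vertex usually survives perturbations of inverse polynomial size. Friedlander [8] bounds this stability radius directly. Those results allow more general distributions than ours. Our concern is the range beyond that radius, where exponentially many vertices may become optimal. We are not aware of earlier matching bounds on formulation size in this range.

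For a uniformly random objective and a nondecreasing $f$, we find the worst-case size over 0/1 polytopes, up to a polynomial factor and constant factors in the exponent and in $f$. In particular, dropping all inequalities beyond a fixed angle can leave a set that needs exponential size for all but an exponentially small fraction of objectives. Polynomial size is guaranteed if and only if the angle is $O((\log n/n)^{3/2})$. The upper bound concerns the size of a formulation, not the time needed to find it. The general lower bound uses a random construction, and we give explicit polytopes for the case of dropped inequalities.

Section 2 fixes the notation and Sect. 3 contains three lemmas. The upper and lower bounds are proved in Sect. 4. They are applied to the relaxations of [4] in Sect. 5, and open questions are collected in Sect. 6.

## 2 Notation and simple examples

Throughout, $n\ge2$ and $S$ is the convex hull of a nonempty set $X\subseteq\{0,1\}^n$. We write $h_S(\sigma)=\max_{x\in S}\sigma^tx$, and use $d$ and $d_H$ for the Euclidean and Hamming distances. For a unit vector $c$ and a function $f:[0,2]\to[0,\infty]$, put

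$$S_f=\{x\in\mathbb R^n:\ \sigma^tx\le h_S(\sigma)+f(1-\sigma^tc)\ \text{ whenever }\|\sigma\|=1\}.$$

The value $\infty$ means that the inequality is dropped. Note that $\|\sigma-c\|^2=2(1-\sigma^tc)$ for unit vectors.

A *semidefinite formulation of size $m$* of a set $T$ is a description

$$T=\{x:\ (x,U)\in\mathcal A\text{ for some positive semidefinite }m\times m\text{ matrix }U\},$$

where $\mathcal A$ is an affine space. It is *linear* if $U$ is required to be diagonal. This amounts to $m$ linear inequalities, with any number of equations and auxiliary variables. Affine preimages do not increase size, and sizes add under intersection.

Let $\mathrm{xc}_f(S,c)$ and $\mathrm{sxc}_f(S,c)$ be the least sizes of a linear and of a semidefinite formulation of a compact set $T$ with $S\subseteq T\subseteq S_f$. The set $T$ may depend on $c$ in any way. Clearly $\mathrm{sxc}_f\le \mathrm{xc}_f\le2^n$.

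A random objective is $c=g/\|g\|$, where $g$ is a standard Gaussian vector. Thus $c$ is uniform on the sphere and independent of $\|g\|$. The normal cone of a vertex $x$ is $N_x=\{\sigma:\sigma^tx=h_S(\sigma)\}$, and we put

$$Y_\tau(c)=\{x\in X:\ d(c,N_x)\le\tau\}.$$

For $\theta<\pi/2$, the set $Y_{\sin\theta}(c)$ consists of the vertices that are optimal for some objective within angle $\theta$ of $c$. An *$r$-net* of a set is a subset that comes within distance $r$ of each of its points.

Our first example explains why $c$ is taken at random. Let $S=P\times\{0\}$ and $c=e_n$. The section $x_n=0$ of any optimality-equivalent relaxation is $S$ itself, so nothing can be saved for this objective.

The second example shows that some tolerances come for free. Let $x^*$ maximize $c^tx$ over $S$, and suppose that $x\in[0,1]^n$ satisfies $c^tx\le h_S(c)$. For a unit vector $\sigma$ with $1-\sigma^tc=\epsilon$,

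$$\sigma^tx-h_S(\sigma)\le(\sigma-c)^t(x-x^*)\le\sqrt{2n\epsilon}.\tag{1}$$

Accordingly, we call $\epsilon\in(0,2]$ *active* for $f$ if $f(\epsilon)<\sqrt{2n\epsilon}$. The exponent in our bounds is

$$L_n(f)=\sup_{\epsilon\text{ active for }f}\ \min\left\{n\epsilon^{1/3},\ \frac{n^{3/2}\epsilon}{f(\epsilon)}\right\},\tag{2}$$

with the conventions $1/0=\infty$ and $\sup\emptyset=0$.

## 3 Preliminary results

The first lemma turns a net into a relaxation.

**Lemma 3.1** *Let $\tau>0$, $r\ge0$, and let $Y$ be an $r$-net of $Y_{2\tau}(c)$. Some polyhedron $T\supseteq S$ has a linear formulation of size $|Y|+O(n)$ and satisfies $\sigma^tx\le h_S(\sigma)+4\tau r$ for all $x\in T$ and $\|\sigma-c\|\le\tau$.*

*Proof* Ben-Tal and Nemirovski [5] give a polyhedral cone $\Lambda\subseteq\mathbb R^n\times\mathbb R$, with a linear formulation of size $O(n)$, such that

$$\{(z,\zeta):2\|z\|\le\zeta\}\subseteq\Lambda\subseteq\{(z,\zeta):\|z\|\le\zeta\}.$$

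Define

$$T=\{y+z:\ y\in\operatorname{conv}Y,\ (z,\zeta)\in\Lambda,\ c^tz+\tau\zeta\le4\tau r\}.$$

The required inequalities follow from $\sigma^tz\le c^tz+\tau\|z\|\le4\tau r$.

It remains to show that $S\subseteq T$. Suppose $\|\sigma-c\|\le2\tau$, and let $x'$ be a vertex that is optimal for $\sigma$. Some $y\in Y$ has $\|x'-y\|\le r$, and $y$ is optimal for some $\sigma'$ with $\|\sigma'-c\|\le2\tau$. For every $x\in S$ we get

$$\sigma^t(x-y)\le\sigma^t(x'-y)\le(\sigma-\sigma')^t(x'-y)\le4\tau r.$$

Fix $x\in S$. By the minimax theorem, a single $y\in\operatorname{conv}Y$ satisfies $\sigma^t(x-y)\le4\tau r$ for all these $\sigma$. This says that $c^t(x-y)+2\tau\|x-y\|\le4\tau r$, so $x\in T$. □

The second lemma counts formulations. Counting was introduced in this setting by Rothvoß [17]. We use the sign-pattern argument of Goldberg and Jerrum [9].

**Lemma 3.2** *There is an absolute constant $C_0\ge1$ such that, for all $k,m\ge1$, at most $\exp((k+m)^{C_0})$ sets have the form $K\cap\{0,1\}^k$, where $K\subseteq\mathbb R^k$ has a semidefinite formulation of size at most $m$.*

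*Proof* We use two standard facts [2, Chaps. 7 and 14].

- An existential formula over the reals, with one polynomial of bounded degree in $N$ variables altogether, is equivalent to a quantifier-free formula with $2^{N^{O(1)}}$ polynomials of degree $2^{N^{O(1)}}$.
- A family of $M$ polynomials of degree at most $D$ in $N$ variables has at most $(O(MD))^N$ sign vectors.

By padding, assume that the size is $m$. The space $\mathcal A$ is given by $k+m^2$ affine equations, whose coefficients form a vector $\omega$. Substitute $U=VV^t$ and add the squares of the equations. Then $x\in K$ becomes $\exists V:\Phi(V,x,\omega)=0$, for a fixed polynomial $\Phi$ of degree at most six in $(k+m)^{O(1)}$ variables.

Eliminate $V$, and substitute each of the $2^k$ values of $x$. The signs of the resulting polynomials in $\omega$ determine $K\cap\{0,1\}^k$. The second fact bounds the number of possibilities. □

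The third lemma provides words that are far apart but often have close objective values. Its proof uses the threshold argument of the isolation lemma [14].

**Lemma 3.3** *For every integer $b\ge1$ there is a set $A\subseteq\{0,1\}^b$, with pairwise Hamming distances at least $b/16$ and nonconstant first coordinate, having the following property. For a standard Gaussian $g\in\mathbb R^b$, the gap*

$$\Delta=\Big|\max_{x\in A,\,x_1=1}g^tx-\max_{x\in A,\,x_1=0}g^tx\Big|$$

*has a continuous distribution, and $\delta/7\le\Pr(\Delta\le\delta)\le\delta$ for $0\le\delta\le1$.*

*Proof* Take $A$ inclusion-maximal subject to the distance condition. Every point of $\{0,1\}^b$ is then within Euclidean distance $\sqrt b/4$ of $A$. The almost surely unique maximizer $x^*$ of $g^tx$ over $A$ therefore satisfies

$$\sum_i\mathbb E\,g_ix_i^*\ge\sum_i\mathbb E\max\{g_i,0\}-\frac{\sqrt b}{4}\,\mathbb E\|g\|\ge\Big(\frac1{\sqrt{2\pi}}-\frac14\Big)b\ge\frac b7.$$

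After renumbering, $\mathbb E\,g_1x_1^*\ge1/7$. In particular, the first coordinate is not constant on $A$.

The difference of the two maxima is $g_1-\beta$, where $\beta$ depends only on $g_2,\dots,g_b$. Almost surely, $x_1^*=1$ exactly when $g_1>\beta$. Writing $\phi$ for the standard normal density, we obtain $\mathbb E\phi(\beta)=\mathbb E\,g_1x_1^*\ge1/7$. Moreover,

$$\Pr(\Delta\le\delta)=\mathbb E\int_0^\delta\big(\phi(\beta+s)+\phi(\beta-s)\big)\,ds.$$

The integrand is at most $1$. It equals $2\phi(\beta)e^{-s^2/2}\cosh(\beta s)$, which is at least $\phi(\beta)$ for $s\le1$. □

## 4 Main results

We begin by counting the vertices that are optimal near a random objective.

**Proposition 4.1** *For every 0/1 polytope $S$ and $0<\theta<\pi/4$,*

$$\mathbb E\,|Y_{\sin\theta}(c)|\le\big(\cos^{2/3}\theta+\sin^{2/3}\theta\big)^{3n/2}.\tag{3}$$

*For fixed $\theta$, the cube attains this bound up to a factor $e^{o(n)}$. Moreover, for every $\tau>0$,*

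$$\mathbb E\,|Y_\tau(c)|\le\exp\big(\tfrac32n\tau^{2/3}\big).\tag{4}$$

*Proof* Fix $\kappa>0$. Let $\xi$ be independent of $g$, with independent nonnegative coordinates satisfying $\Pr(\xi_i\ge s)=e^{-\kappa s^2/2}$ for $s\ge0$. For $x\in X$, let $D_x$ be the diagonal matrix with entries $2x_i-1$. Since $D_x\mathbb R_+^n$ is the normal cone of the cube at $x$, we have $N_x+D_x\mathbb R^n_+\subseteq N_x$.

If $g+u$ is the point of $N_x$ nearest to $g$, it follows that $g+D_x\xi\in N_x$ whenever $\xi_i\ge|u_i|$ for all $i$. Given $g$, this event has probability $e^{-\kappa\|u\|^2/2}$. Hence

$$\mathbb E\,e^{-\kappa d(g,N_x)^2/2}\le\Pr(g+D_x\xi\in N_x).$$

The density $\nu(s)=\mathbb E\phi(s-\xi_1)$ of $g_1+\xi_1$ satisfies $\nu(s)\le\nu(|s|)$. So the density of $g+D_x\xi$ at $y$ is at most $\prod_i\nu(|y_i|)$, whatever $x$ is. The cones $N_x$ overlap only in null sets, and summing over $x$ gives

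$$\sum_{x\in X}\mathbb E\,e^{-\kappa d(g,N_x)^2/2}\le\big(2\Pr(g_1+\xi_1\ge0)\big)^n=(1+v)^n,\tag{5}$$

where $v=\mathbb E\,e^{-\kappa g_1^2/2}=(1+\kappa)^{-1/2}$.

For $x\in Y_{\sin\theta}(c)$ we have $d(g,N_x)\le\|g\|\sin\theta$. By the independence of $c$ and $\|g\|$, the left side of (5) is at least

$$(1+\kappa\sin^2\theta)^{-n/2}\ \mathbb E|Y_{\sin\theta}(c)|.$$

Choose $\kappa$ so that $v=\tan^{2/3}\theta$. Then $1+\kappa\sin^2\theta=(1+v)\cos^2\theta$, and (3) follows. Inequality (4) follows from (3) if $\tau<1/\sqrt2$, and from $|X|\le2^n$ otherwise.

For the cube, $d(c,N_x)=\|c_I\|$, where $I$ is the set of coordinates in which $x$ differs from the optimal vertex. If $0<|I|=j<n$, then $\|c_I\|^2$ has the beta distribution with parameters $j/2$ and $(n-j)/2$. Integrating its density over $[0,\sin^2\theta]$ gives

$$\mathbb E|Y_{\sin\theta}(c)|\ge\binom nj\frac{2\sin^j\theta\,\cos^{n-j}\theta}{j\,B(j/2,(n-j)/2)}.$$

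By Stirling's formula, the right side is $e^{o(n)}\big[\binom nj\sin^{2j/3}\theta\,\cos^{2(n-j)/3}\theta\big]^{3/2}$. It remains to choose the largest term in the binomial expansion of $(\sin^{2/3}\theta+\cos^{2/3}\theta)^n$, which has $0<j<n$ for large $n$. □

When an error is allowed, a net can replace $Y_\tau(c)$. To bound its size we combine Minty's parametrization of a monotone graph [12] with a variant of Hadwiger's integral for the Wills functional [10]. The relation between that functional and covering numbers is studied in [13].

**Proposition 4.2** *Let $\tau,r>0$ and $\ell\ge\max\{1,\,7n^{3/2}\tau/r\}$. With probability at least $1-4e^{-\ell}$, the set $Y_\tau(c)$ has an $r$-net with at most $e^{3\ell}$ points.*

*Proof* Put $\kappa=\ell/n$, $\rho=\tau\sqrt{2n}$ and $s=\rho/\sqrt{2\ell}$. Let $\phi_s$ be the centered Gaussian density on $\mathbb R^n$ with covariance $s^2I$. For $y\in\mathbb R^n$, let $\kappa p(y)$ be the point of $\kappa S$ nearest to $y$, and put $w(y)=y-\kappa p(y)$. Then $p(y)$ maximizes the objective $w(y)$ over $S$. Define

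$$\Psi(g)=\int_{\mathbb R^n}\phi_s(w(y)-g)\,dy.$$

Since $\|w(y)\|\ge d(y,[0,\kappa]^n)$, integrating one coordinate at a time gives

$$\mathbb E\Psi(g)=\int\phi_{\sqrt{1+s^2}}(w(y))\,dy\le\Big(1+\frac{\kappa}{\sqrt{2\pi(1+s^2)}}\Big)^n\le e^\ell.\tag{6}$$

Suppose that $\|g\|^2\le2n$ and $x\in Y_\tau(c)$. Then $x$ is optimal for some $g+u$ with $\|u\|\le\rho$. Abbreviate $w=w(y)$ and $p=p(y)$. The optimality of $p$ and of $x$ gives $(w-g-u)^t(p-x)\ge0$. Consequently,

$$\begin{aligned}\|y-g-\kappa x\|^2&=\|w-g\|^2+2\kappa(w-g)^t(p-x)+\kappa^2\|p-x\|^2\\&\ge\|w-g\|^2-2\kappa\rho\|p-x\|+\kappa^2\|p-x\|^2\\&\ge\|w-g\|^2-\rho^2.\end{aligned}$$

In terms of densities,

$$\phi_s(w(y)-g)\ge e^{-\ell}\phi_s(y-g-\kappa x)\qquad\text{for all }y.\tag{7}$$

Let $E$ be the event that $Y_\tau(c)$ contains $M=\lceil e^{3\ell}\rceil$ points $x_1,\dots,x_M$ at pairwise distances greater than $r$. On this event, consider the Voronoi cells of the points $g+\kappa x_i$. By the Gaussian tail bound, the density $\phi_s(y-g-\kappa x_i)$ puts mass at most

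$$Me^{-\kappa^2r^2/(8s^2)}=Me^{-\ell^3r^2/(8n^3\tau^2)}\le Me^{-6\ell}\le\tfrac12$$

outside the $i$th cell. Applying (7) with $x=x_i$ on that cell, we find $\Psi(g)\ge e^{2\ell}/2$ whenever $E$ holds and $\|g\|^2\le2n$.

The event $\|g\|^2\le2n$ is independent of $E$ and has probability at least $1/2$. Thus (6) gives $\Pr(E)\le4e^{-\ell}$. Outside $E$, a maximal subset of $Y_\tau(c)$ with pairwise distances greater than $r$ is the required net. □

We turn to the lower bound. In the construction, $k$ controls the size that is forced, while $b$ trades angle against violation.

**Proposition 4.3** *There are absolute constants $a_1,C_1,k_0>0$ with the following property. For integers $k\ge k_0$ and $b\ge1$ with $7kb\le n$, there is a 0/1 polytope $S\subseteq\mathbb R^n$ such that, with probability at least $1-e^{-a_1k}$ over $c$, every $T\supseteq S$ with a semidefinite formulation of size at most $e^{a_1k}$ admits a point $x\in T$ and a unit vector $\sigma$ with*

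$$1-\sigma^tc\le C_1\frac{k^3b}{n^3},\qquad\sigma^tx-h_S(\sigma)\ge a_1\frac{k^2b}{n^{3/2}}.\tag{8}$$

*Proof* **The polytope.** Put $q=\lfloor n/(kb)\rfloor\ge7$. Form $k$ disjoint groups, each consisting of $q$ blocks of $b$ coordinates. Let $W$ be the set of vectors whose blocks all belong to the set $A$ of Lemma 3.3, and whose remaining coordinates are zero. For $x\in W$, define $\chi(x)\in\{0,1\}^k$ by letting $\chi_j(x)$ be the sum modulo two of the first coordinates of the blocks in group $j$.

Choose $Z\subseteq\{0,1\}^k$, independently of $g$, by including each point independently with probability $2^{-k/4}$. Set

$$S=\operatorname{conv}\{x\in W:\chi(x)\in Z\}.$$

**A typical objective.** By Lemma 3.3 there is a number $\delta$ with $\Pr(\Delta\le\delta)=1/q$ and

$$kb/n\le1/q\le\delta\le7/q\le14kb/n.\tag{9}$$

Call a block *soft* if its gap, computed from its own coordinates of $g$, is at most $\delta$. Blocks are soft independently, and the expected number of soft blocks is $k$. Let $G$ be the set of groups that contain a soft block. Each group belongs to $G$ with probability at least $1-1/e$. By Chernoff bounds, with probability $1-e^{-\Omega(k)}$ there are at most $2k$ soft blocks, $|G|\ge k/2$, and $\sqrt n/2\le\|g\|\le2\sqrt n$. Fix such a $g$.

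Let $x^0$ maximize $g^tx$ over $W$, and put

$$Q=\{z\in\{0,1\}^k:\ z_j=\chi_j(x^0)\text{ for all }j\notin G\}.$$

Then $|Q|\ge2^{k/2}$. Select one soft block in each group of $G$. For $z\in Q$, obtain $x(z)$ from $x^0$ as follows: whenever $z_j\ne\chi_j(x^0)$, replace the selected block of group $j$ by its best word with the opposite first coordinate. Then $\chi(x(z))=z$, and $z\mapsto x(z)$ extends to an affine map on $\mathbb R^k$.

**Nearby objectives.** For $z\in Q$, let $u_i=(32\delta/b)(2x_i(z)-1)$ on the coordinates of soft blocks, and $u_i=0$ elsewhere. We claim that

$$(g+u)^t(x(z)-x')\ge\delta\,d_H(z,\chi(x'))\qquad\text{for all }x'\in W.\tag{10}$$

A soft block on which $x(z)$ and $x'$ agree contributes zero to the left side. One on which they differ contributes at least $-\delta+(32\delta/b)(b/16)=\delta$. On any other block, $x(z)$ is optimal for $g$. Such a block contributes a nonnegative amount, which exceeds $\delta$ if the first coordinates differ. Each group with $z_j\ne\chi_j(x')$ contains a block whose first coordinates differ, so (10) holds.

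Call $z\in Q$ *far* if $d_H(z,Z)>k/100$. Suppose that $Z\neq\emptyset$ and $z$ is far. Then $g+u\ne0$ by (10), and we put $\sigma=(g+u)/\|g+u\|$. By (9),

$$\|u\|\le\frac{32\delta}{b}\sqrt{2kb}\le634\,\frac{k^{3/2}b^{1/2}}n\le634\sqrt n.$$

Since $\|\sigma-c\|\le2\|u\|/\|g\|$, the first inequality of (8) holds with $C_1=8\cdot634^2$. By (9) and (10),

$$\sigma^tx(z)-h_S(\sigma)\ge\frac{\delta k/100}{636\sqrt n}\ge\frac{k^2b}{63600\,n^{3/2}}.$$

It therefore suffices to show that $T$ contains $x(z)$ for some far $z$.

**Small formulations.** A Hamming ball of radius $k/100$ has at most $2^{k/8}$ points. So each $z\in Q$ fails to be far with probability at most $2^{-k/8}$. With probability at least $1-2^{1-k/8}$ over $Z$, at least half of the points of $Q$ are far.

Put $m=\lfloor2^{k/(10C_0)}\rfloor$. For large $k$, the family $\mathcal R$ of sets counted in Lemma 3.2 has at most $\exp(2^{k/5})$ members. If $R\in\mathcal R$ contains at most half of $Q$, then

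$$\Pr(Z\cap Q\subseteq R)\le(1-2^{-k/4})^{|Q|/2}\le\exp(-2^{k/4}/2).$$

By a union bound, with probability $1-e^{-\Omega(k)}$, every member of $\mathcal R$ that contains $Z\cap Q$ contains more than half of $Q$. Since $\emptyset\in\mathcal R$, this also forces $Z\ne\emptyset$.

Suppose that both events hold, and let $T\supseteq S$ have a formulation of size at most $m$. The set $\{z\in\{0,1\}^k:x(z)\in T\}$ belongs to $\mathcal R$ and contains $Z\cap Q$. Hence it contains a far point.

The total failure probability over $(g,Z)$ is $e^{-\Omega(k)}$. Fix a value of $(\|g\|,Z)$ for which the failure probability over $c$ is no larger. Taking $a_1$ small and $k_0$ large completes the proof. □

The three propositions combine into the main theorem.

**Theorem 4.4** *There are absolute constants $a>0$ and $C\ge1$ such that the following holds for every $n\ge2$, every nondecreasing $f:[0,2]\to[0,\infty]$, and $c$ uniform on the unit sphere.*

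*(i) For every 0/1 polytope $S\subseteq\mathbb R^n$ and $0<\eta<1$, with probability at least $1-\eta$,*

$$\mathrm{xc}_f(S,c)\le(n/\eta)^C\,e^{CL_n(f)}.$$

*(ii) If $L_n(Cf)\ge C$, there is a 0/1 polytope $S\subseteq\mathbb R^n$ such that, with probability at least $1-e^{-aL_n(Cf)}$,*

$$\mathrm{sxc}_f(S,c)\ge e^{aL_n(Cf)}.$$

*Proof* (i) Write $L=L_n(f)$. Consider the radii $\tau=2,1,\frac12,\dots,\tau_*$, stopping at the first one with $\tau_*\le n^{-3/2}$. Their number is $J=O(\log n)$. We construct at most one polyhedron for each radius, with failure probability at most $\eta/J$, and let $T$ be their intersection with $[0,1]^n$.

For $\tau_*$, apply Lemma 3.1 with $r=0$ and $Y=Y_{2\tau_*}(c)$. By (4) and Markov's inequality, we may assume $|Y|\le e^3J/\eta$. This polyhedron satisfies every valid inequality with $\|\sigma-c\|\le\tau_*$, including $c^tx\le h_S(c)$. By (1), only active values of $\epsilon=1-\sigma^tc$ remain to be treated.

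For $\tau>\tau_*$, let $E_\tau$ be the set of active values in $(\tau^2/8,\tau^2/2]$. If it is empty, nothing is needed. Otherwise define $r$ by $4\tau r=\inf_{E_\tau}f$. Given an $r$-net of $Y_{2\tau}(c)$, Lemma 3.1 enforces all inequalities of $S_f$ with $\epsilon\in E_\tau$. By (2),

$$L\ge\min\Big\{\frac{n\tau^{2/3}}2,\ \frac{n^{3/2}\tau}{32r}\Big\}.$$

If $n\tau^{2/3}\le2L$, use the whole of $Y_{2\tau}(c)$ as the net. By (4), we may assume that it has at most $e^{5L}J/\eta$ points. Otherwise $r>0$ and $n^{3/2}\tau/r\le32L$. Proposition 4.2 then applies with radius $2\tau$ and $\ell=448L+\ln(4J/\eta)$.

Thus, with probability at least $1-\eta$, we have $S\subseteq T\subseteq S_f$ with a formulation of size $O(nJ)+J(4J/\eta)^3e^{1344L}$.

(ii) Choose an $\epsilon$ that is active for $Cf$ and satisfies

$$M:=\min\{n\epsilon^{1/3},\,n^{3/2}\epsilon/f(\epsilon)\}\ge L_n(Cf)/2.$$

For a small absolute constant $\alpha>0$, put

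$$k=\lceil\alpha M\rceil,\qquad F=n^{3/2}f(\epsilon)/a_1,\qquad b=\lfloor F/k^2\rfloor+1.$$

We choose $\alpha$ first and $C$ afterwards. For large $C$, the assumption $L_n(Cf)\ge C$ gives $k_0\le k\le2\alpha M$. If $\alpha$ is small enough, then $k\le n/14$ and

$$k^3b\le k^3+Fk\le(8\alpha^3+2\alpha/a_1)\,n^3\epsilon\le n^3\epsilon/C_1.\tag{11}$$

Since $f(\epsilon)<\sqrt{2n\epsilon}/C$ and $\epsilon\le2$,

$$\frac{\sqrt n f(\epsilon)}M=\max\Big\{\frac{f(\epsilon)}{\sqrt n\,\epsilon^{1/3}},\ \frac{f(\epsilon)^2}{n\epsilon}\Big\}\le\frac2C.$$

So $F/k\le2n/(a_1\alpha C)\le n/14$ for large $C$. Hence $kb\le k+F/k\le n/7$, and Proposition 4.3 applies.

By (11), the vector $\sigma$ in (8) has $1-\sigma^tc\le\epsilon$. Since $k^2b>F$, the violation in (8) exceeds $f(\epsilon)\ge f(1-\sigma^tc)$. So none of the sets $T$ covered by that proposition lies in $S_f$. This proves (ii) with $a=a_1\alpha/2$. □

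*Remarks*

- The relaxation built in (i) is exact for all objectives in a neighborhood of $c$. It is therefore optimality-equivalent by [4, Theorem 4.4], whatever $f$ is.
- The exponents in (i) and (ii) have the same order whenever $L_n(Cf)$ and $L_n(f)$ do. This is the case for all the functions considered below.

## 5 More examples

We first evaluate (2) for the relaxations discussed in [4]. For $0<\theta\le\pi$, let $f_\theta$ be zero on $[0,1-\cos\theta]$ and infinite elsewhere. This function drops the inequalities whose angle with $c$ exceeds $\theta$. We have $Cf_\theta=f_\theta$ and

$$L_n(f_\theta)=n(1-\cos\theta)^{1/3}=\Theta(n\theta^{2/3}).$$

Next let $f(\epsilon)=\lambda\epsilon^p$, with $\lambda>0$ and $p>1/2$ fixed, and put $\mu=\lambda/\sqrt n$. Then $L_n(f)/n$ is the supremum of $\min\{\epsilon^{1/3},\epsilon^{1-p}/\mu\}$ over those $\epsilon\in(0,2]$ with $\mu\epsilon^{p-1/2}<\sqrt2$. There are three cases.

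- If $\mu\le1$, the choice $\epsilon=1$ shows that $L_n(f)=\Theta(n)$.
- If $\mu\ge1$ and $p\ge1$, the first term increases and the second does not. They meet at the active value $\epsilon=\mu^{-3/(3p-2)}$, so $L_n(f)=n\mu^{-1/(3p-2)}$.
- If $\mu\ge1$ and $p<1$, both terms increase. The active interval ends at $\Theta(\mu^{-2/(2p-1)})$, so $L_n(f)=\Theta(n\mu^{-1/(2p-1)})$.

Theorem 4.4 now gives the following table. The last column is necessary and sufficient for a polynomial size bound to hold, for every 0/1 polytope, with probability at least $1/2$. It is the same for linear and semidefinite formulations.

| Relaxation in [4] | Order of the exponent | Polynomial size |
|---|---|---|
| Dropping beyond angle $\theta$ (Sect. 6) | $n\theta^{2/3}$ | $\theta=O((\log n/n)^{3/2})$ |
| $f(\epsilon)=\lambda\epsilon$ (program (12)) | $\min\{n,\ n^{3/2}/\lambda\}$ | $\lambda=\Omega(n^{3/2}/\log n)$ |
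| $f(\epsilon)=\lambda\epsilon^2$ (program (17)) | $\min\{n,\ n^{9/8}/\lambda^{1/4}\}$ | $\lambda=\Omega(n^{9/2}/\log^4n)$ |

For the first row, the random set $Z$ of Proposition 4.3 can be replaced by the vertex set of any hard 0/1 polytope.

**Proposition 5.1** *Let $0<\theta<\pi/2$, $1\le k\le n$ and $\emptyset\ne Z\subseteq\{0,1\}^k$. Partition the $n$ coordinates into $k$ groups of size at least $\lfloor n/k\rfloor$. Let $S$ be the convex hull of the 0/1 vectors whose vector of group parities lies in $Z$. With probability at least $1-4\pi k^3/(n^3\sin^2\theta)$, every $T$ with $S\subseteq T\subseteq S_{f_\theta}$ has an affine section that is affinely isomorphic to $\operatorname{conv}Z$.*

*Proof* Let $I$ contain, from each group, the index minimizing $|c_i|$. Log-concavity of the Gaussian tail gives $\Pr(|g_i|>s)\le e^{-s\sqrt{2/\pi}}$. So the minimum of $q$ independent copies of $|g_i|$ has second moment at most $\pi/q^2$. Since each group has at least $n/(2k)$ elements,

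$$\mathbb E\|c_I\|^2=\frac{\mathbb E\|g_I\|^2}n\le\frac{4\pi k^3}{n^3}.$$

With the stated probability, $\|c_I\|<\sin\theta$ and no coordinate of $c$ vanishes. The vector $c'$ obtained from $c$ by setting the coordinates in $I$ to zero then makes an angle less than $\theta$ with $c$.

Let $H$ be the affine space obtained by fixing, for each $i\notin I$, $x_i=1$ if $c_i>0$ and $x_i=0$ otherwise. The set $P=S\cap H$ is a copy of $\operatorname{conv}Z$ with some coordinates complemented. It is also the face of $S$ that is optimal for $c'$. For $x\in T\cap H$, any $u\in\mathbb R^n$ and all small $s>0$,

$$(c'+su)^tx\le h_S(c'+su)=h_S(c')+s\,h_P(u).$$

As $(c')^tx=h_S(c')$, this gives $u^tx\le h_P(u)$ for every $u$. Hence $T\cap H=P$. □

Pelleriti and Pokutta [15, Main Theorem 4] construct in deterministic polynomial time, for every large $k$, a graph on $k$ vertices whose stable set polytope needs semidefinite formulations of size $e^{\Omega(k)}$. Let $Z$ consist of the stable sets of this graph, with $k=\lfloor n\sin^{2/3}\theta/11\rfloor$. When $n\theta^{2/3}$ is large enough, Proposition 5.1 gives an explicit polytope with $\mathrm{sxc}_{f_\theta}(S,c)\ge e^{\Omega(n\theta^{2/3})}$ for at least 99% of the objectives.

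## 6 Conclusion and further research

For 0/1 polytopes and a uniformly random objective, the quantity $L_n(f)$ describes how much the relaxations of Ben Ameur and Neto can save in the worst case. Keeping only the inequalities within angle $\theta$ lowers the exponent from $n$ to the order of $n\theta^{2/3}$, and no further. Semidefinite constraints do not improve this order.

Three questions remain open. The first is whether the relaxations of Theorem 4.4(i) can be found within a comparable time bound, given an optimization oracle for $S$. The second is the exponent for particular families, such as the cut and traveling salesman polytopes. The third is whether the cube maximizes $\mathbb E|Y_\tau(c)|$ exactly, for all $n$ and $\tau$.
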